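# Persistent Surveillance of Unsynchronized Stations: Random Time Lags Break the $T^{2/3}$ Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A robot counts Poisson events at $n$ stations with unknown, bounded, time-varying rates, and sees nothing while it travels. Over a horizon $T$, its worst-case regret against the best station grows as $T^{2/3}$, up to logarithms. We show that this rate requires finely synchronized stations. Let an adversary fix arbitrary rate profiles, with no variation budget, and delay each by an independent Laplace lag of scale $\Lambda$. For bounded travel times, we give a policy with expected regret $\tilde O(\sqrt{nT}+(n/\Lambda)^{1/3}T^{2/3})$. It knows $T$ and the rate bound, but neither the lags nor $\Lambda$, and it retains the worst-case rate on every instance. Thus lags of scale $\sqrt T$ yield regret $\tilde O(\sqrt{nT})$, which is optimal up to logarithms. The bounds carry over to bandits with switching costs. We also prove that lags of scale about $T^{1/4}$ are necessary for square-root regret. The exact threshold remains open.

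## I. Introduction

A robot that records wildlife or traffic incidents at several sites can watch only one at a time, and it misses events whenever it moves. Baykal, Rosman, Claici and Rus [1] measured the quality of such a patrol by its *weak regret*, the shortfall relative to the best single station. They gave a bound of order $V_T^{1/3}(nT)^{2/3}$ for rates whose total variation is at most a known budget $V_T$.

The exponent $2/3$ is also the worst-case exponent for bandits with switching costs [2]–[4]. In the known hard instances, all stations fluctuate in lockstep at every time scale. A change seen after a move may then be due either to the new station or to the passage of time. Separate sites seldom keep such exact time, since a storm or a migration reaches them with different delays. We ask how much of the price of travel survives when relative timing is slightly uncertain and everything else remains adversarial.

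With bounded rates and travel times and a known horizon, our contributions are:

1) A policy with expected regret $\tilde O(\sqrt{nT}+(n/\Lambda)^{1/3}T^{2/3})$ for arbitrary profiles under independent Laplace lags of unknown scale $\Lambda$, and regret $\tilde O(n^{1/3}T^{2/3})$ on every instance (Theorem 1). Any polynomially large $\Lambda$ therefore lowers the exponent.
2) For known $\Lambda$, the same bound, up to a logarithm, on the *positive part* of the regret (Theorem 2). For every profile, most lag vectors thus give a small regret.
3) The corresponding results for bandits with switching costs, including independent stationary arms with unknown laws and no mixing assumption (Corollary 1).
4) Lower bounds $\Omega(\sqrt{nT})$ and, for fixed $n$ and positive travel time, $\tilde\Omega((T/\Lambda)^{2/3})$ when $1\le\Lambda\le\sqrt T$ (Theorem 3).

## II. Related Work

Blocking an adversarial bandit algorithm gives regret $\tilde O(n^{1/3}T^{2/3})$ with switching costs, without any variation budget [2]. Dekel et al. [3] proved a lower bound that matches up to logarithms, and Gan [4] determined the exact order.

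Better rates are known when the rewards have more structure. Best-of-both-worlds algorithms [5], [6] benefit from fixed gaps between the arms. Analyses of restless bandits [7], [8] use Markov or mixing assumptions. Bernasconi et al. [9] randomly permute the rounds, which erases the temporal structure of the instance. Our model is a smoothed analysis in the sense of [10]. It adds only $n$ random numbers and preserves the shape of every profile. We know of no earlier regret bound that exploits such lags.

Several of our tools are borrowed. We use log-barrier regularization, as in [11]. Bubeck et al. [12] used a recent observation as a common baseline, and offset estimation variance by favoring an arm that has just done well. The closest mechanisms to our Lemma 3 are Gan's detours [4] and the steering of Cesa-Bianchi et al. [13]. Both earn a covariance term that pays for variance caused by *differences* between arms. Our timer implements that idea through Waage's patch-leaving rule [14].

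Those mechanisms earn nothing from fluctuations *common* to all arms, which drive the lower bound of [3]. Our new ingredient is a system of private time offsets that makes the learner's history invariant under shifting one station. An anti-concentration argument then shows that fluctuations are unlikely to stay aligned on the stations that the learner favors.

## III. Problem Definition

There are $n\ge2$ stations with measurable rates $\lambda_i:\mathbb R\to[0,1]$, chosen independently of the robot's randomness. A known bound $\lambda_{\max}$ reduces to this case by rescaling time. Given the rates, events form independent Poisson processes.

The robot chooses its first station and sees events only while it is at a station. Every trip takes time at most $D$, and we put $\delta=1+D$. The robot knows $n$, $D$ and $T\ge3$. Following [1], the weak regret of a policy that sees $N(\pi,T)$ events is

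$$\mathrm{Reg}(\lambda)=\max_i\int_0^T\lambda_i(t)\,dt-\mathbb E[N(\pi,T)\mid\lambda].$$

Let $\theta^i_h\lambda$ be obtained from $\lambda$ by replacing $\lambda_i(t)$ with $\lambda_i(t+h)$.

**Definition 1** (Clock Slack). Random rates $\lambda$ have *slack* $\Lambda\in(0,\infty]$ if

$$\mathbb E F(\lambda)\le e\,\mathbb E F(\theta_h^i\lambda)\tag{1}$$

for every station $i$, every real $|h|\le\Lambda$ and every measurable $F\ge0$.

There are two main examples.

- **Lagged profiles.** Let $\lambda_i(t)=f_i(t-\xi_i)$, where the $f_i$ are arbitrary and the $\xi_i$ are independent with density $e^{-|\xi|/\Lambda}/(2\Lambda)$. A shift by at most $\Lambda$ changes this density by a factor of at most $e$, so (1) holds.
- **Independent stationary rates.** These have slack $\infty$, whatever their laws.

**Problem 1** (Surveillance with Clock Slack). Minimize the largest value of $\mathbb E\,\mathrm{Reg}(\lambda)$ over all laws with slack $\Lambda$.

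## IV. Methods

The robot learns from *probes*, which compare two stations in quick succession. It profits from differences between stations through *duels*, which are not used for learning. The mission is divided into stages. When the probes of a stage have fluctuated too much, the robot starts a more cautious stage.

Let $R_0=\sqrt{n\delta T\log T}$. If $R_0>T$, the robot stays put and all our upper bounds are trivial, so assume $R_0\le T$. Stage $s=0,1,\dots$ uses

$$R_s=2^sR_0,\qquad \tau_s=\frac{80\delta T}{R_s},\qquad \eta_s=\frac{4^{-s}}{1000},\qquad A_s=16^sn\log T,$$

$$b_s=\min\Big\{\tfrac1{32},\,4^{-\min(s,\bar s)}\log T\Big\},\qquad B_s=b_s\tau_s .$$

Here $\bar s=\infty$ except in Theorem 2. Within a stage we drop the index $s$ and use *local time* $t$, meaning real time $t_0+\tau t$, where $t_0$ is the start of the stage. An *epoch* has local length $1$. A *slot* has local length $b$ and real length $B$.

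**Offsets.** Before the mission, draw independent variables $v_i^r\sim\mathrm{Unif}[0,B_r/2]$. In stage $s$, station $i$ has the offset

$$u_i=\frac1{\tau_s}\Big(B_s+\sum_{r\ge s}v_i^r\Big)\in[b,2b].$$

The *reading* of station $i$ at $t$ is its number of events in $[t+u_i,t+u_i+b]$, divided by $B$ and capped at $3$.

**Weights.** Define

$$\Phi(Z)=\max_p\Big\{\langle p,Z\rangle+\eta^{-1}\sum_i\log p_i\Big\},$$

where $p$ ranges over probability vectors. The maximizer is $\nabla\Phi(Z)$. Let $\mathbf e_i$ be the $i$th unit vector.

> **Algorithm 1: One Stage of Offset Monitoring**
>
> Set $Z_k=0$ for $k\le0$, and $y_k=\psi_k=0$ for $k<0$. Write
> $$p_k=\nabla\Phi(Z_k),\qquad p'_k=\nabla\Phi(Z_k-y_{k-1}u).$$
> Draw independent $\zeta_0,\zeta_1,\dots$, uniform on $\{0,1\}$ at even indices and on $[0,1]$ at odd indices. Put $a_k=k+(\zeta_k+\zeta_{k+1})/2$.
>
> For $k=0,1,\dots$:
>
> 1. If $t_0+(k+2)\tau>T$, set $\kappa=k$ and stop. This is the last stage.
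> 2. Otherwise, if $\sum_{l\le k-3}\psi_l\ge A$, set $\kappa=k$ and stop. The stage *overflows*, and the next one starts at local time $\kappa+1$.
> 3. Otherwise perform probe $k$. Draw $I_k,J_k$ independently from $p_k$. Let $y_k$ be the reading of $I_k$ at $a_k$, and $z_k$ the reading of $J_k$ at $a_k+4b$.
> 4. Set $\Delta_k=(y_k-z_k)\mathbf e_{I_k}/p_{k,I_k}$, $\;Z_{k+1}=Z_k+\Delta_k$, and
> $$\psi_k=(1-p_{k,I_k})\big[(y_k-z_k)^2+b^2(y_k-y_{k-1})^2\big].$$

The time $a_k$ is uniform on $[k,k+1]$, and $a_{k+1}-a_k\ge1/2$. The weights $p_k$ depend on the offsets only through the readings. The weights $p'_k$ correct for the delay that the offsets introduce.

**Plan.** For $0\le t<\kappa+\frac12$, define a distribution $Q_t$ as follows. For each $k<\kappa$, it is $\mathbf e_{I_k}$ on $[a_k,a_k+4b)$ and $\mathbf e_{J_k}$ on $[a_k+4b,a_k+8b)$. At every other $t\in[k,k+1)$ it is

$$q_k=\frac{p'_{k-2}-8b\,p_{k-2}}{1-8b},$$

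which is a probability vector by Lemma 2 below. The integers and the endpoints of the probe intervals cut the plan into at most $4\kappa+1$ constant pieces. For each piece, draw a *resident* station from its distribution.

**Motion.** Draw $\omega\sim\mathrm{Unif}[0,b)$. Slots start at the points of $\omega+b\mathbb Z$ in $[0,\kappa+\frac12)$. Consider first an ideal robot that moves instantly. With probability $1-b$, it spends the slot starting at $t$ at the resident of the piece containing $t$. With probability $b$, it performs a duel:

- It draws $I,J$ independently from $Q_t$ and starts at $I$.
- It sets a timer uniformly in $[0,B]$. The timer runs down in real time and gains $1/2$ for each event seen.
- If the timer expires, it spends the rest of the slot at $J$.

The real robot begins each slot at the same station as the ideal one, leaving time $D$ early when necessary. In a duel it sets off for $J$ when the timer expires, unless less than $2D$ of the slot remains.

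## V. Analysis

We first show that, for any rates, stage $s$ has regret $O(R_s)$ minus a gain from duels. We then show that, under clock slack, a sufficiently late stage that overflows is likely to earn enough to pay for its successor. In this section $C$, $c$ and $O(\cdot)$ refer to positive absolute constants.

### A. Preliminaries

Put $K=T/\tau$ and $\rho=\rho_s=4^sb_s$. Note that $\kappa\le K$ and $1/32\le\rho\le 4^s/32\le A$.

**Lemma 1** (Parameters and Feasibility). In every stage that is reached:

(a) $8^sR_0\le T$ and $\sum_{k<\kappa}\psi_k\le A+30$.

(b) $B\ge2\delta$, $\;e^{-B}\le C/\tau$ and $\eta\le b$.

(c) Each of $\tau$, $\;\tau n\log T/\eta$, $\;\eta\tau A$ and $\delta(K+1)$ is at most $CR_s$. Moreover, $BA=80\rho R_s$ and $K/B\le A/\max(1,\rho)$.

(d) The real robot can follow the rules above, and it observes every reading in full.

*Proof.* We have $\psi_k\le10$, which gives the bound on the sum. An overflow requires $10T/\tau_s\ge A_s$, that is, $8^{s+1}R_0\le T$. This proves (a).

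It follows that $\tau\ge80\cdot4^s\delta$. Hence either $B=\tau/32\ge2\delta$ or $B\ge80\delta\log T$. Now (b) and (c) follow from $\delta\le R_0$, $R_s\le T$ and the identities

$$4^s\tau n\log T=80R_s,\qquad K=R_s/(80\delta).$$

For (d), the four slots starting in $[a_k,a_k+4b)$ are all assigned to $I_k$. Since $D\le B$, the robot is there throughout $[a_k+b,a_k+3b]$, which contains the reading window. The same argument applies to $J_k$. Probe $k$ ends by $a_k+7b$, before the earliest departure $a_{k+1}-b$ for the next probe. Finally, $q_k$ and the stopping tests at $k$ use only probes up to $k-3$. □

By (d), the probes and the plan do not depend on $\omega$, the residents or the duel randomness.

Let $x_i(t)\in[0,1]$ be the average of $\lambda_i$ over the local interval $[t,t+b]$, and put $\tilde x_i(t)=x_i(t+u_i)$. Reading windows are disjoint in time, and each is chosen before it begins. Given the rates and the past, a reading $y$ of $i$ at $t$ therefore equals $\min(N/B,3)$, with $N$ Poisson of mean $B\tilde x_i(t)$. Since $\mathbb E(N-3B)_+\le\mathbb Ee^{N-3B}\le e^{-B}$,

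$$|\mathbb Ey-\tilde x_i(t)|\le C/\tau,\qquad \mathbb E(y-\tilde x_i(t))^2\le1/B.\tag{2}$$

For a probability vector $p$, define

$$\mathrm{Var}_p(g)=\min_{m}\sum_ip_i(g_i-m)^2,\qquad \|g\|_p^2=\min_{m}\sum_ip_i^2(g_i-m)^2 .$$

For every $j$,

$$\|g\|_p^2\le\mathrm{Var}_p(g)\le2\sum_ip_i(1-p_i)g_i^2,\qquad \sum_ip_i(1-p_i)\le2(1-p_j).\tag{3}$$

The upper bound on the variance follows from $\mathrm{Var}_p(g)=\frac12\sum_{i\ne l}p_ip_l(g_i-g_l)^2$.

**Lemma 2** (Stability). We have $\|\Delta_k\|_{p_k}^2\le2\psi_k$ and $\|(y_k-y_{k-1})u\|_{p_k}^2\le\psi_k$. If $|k-l|\le10$, then $p_k,p'_k,p_l,p'_l$ agree coordinatewise within a factor of $2$, and for every vector $g$,

$$|\langle p_{l+1}-p_l,g\rangle|+|\langle p'_{l+1}-p'_l,g\rangle|\le C\eta\sqrt{\psi_l}\,\|g\|_{p_k}.\tag{4}$$

*Proof.* Taking $m=0$ or $m=1/p_j$ gives

$$\|\mathbf e_j/p_j\|_p^2\le\min\{1,(1-p_j)^2/p_j^2\}\le2(1-p_j).$$

Taking $m=u_j$ gives $\|u\|_p^2\le b^2(1-p_j)$. These prove the first two claims.

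The maximizer defining $\Phi(Z)$ has the form $p_i=1/(\eta(\nu-Z_i))$. Along a segment $Z+\theta d$ it therefore satisfies

$$\dot p_i=\eta p_i^2(d_i-\bar d),\qquad \bar d=\sum_ip_i^2d_i\Big/\sum_ip_i^2 .$$

Thus $|\dot p_i/p_i|\le\eta\|d\|_p$ and $|\langle\dot p,g\rangle|\le\eta\|d\|_p\|g\|_p$.

Suppose that $\eta\|d\|_p\le1/100$ at $\theta=0$. While $p$ stays within a factor of $2$ of its initial value, its logarithmic derivatives are at most $1/50$ in absolute value. So $p$ changes by a factor of at most $e^{1/50}$ on $0\le\theta\le1$. Because $\eta\le10^{-3}$ and $\psi_k\le10$, this applies to the steps from $p_k$ to $p_{k+1}$, from $p_k$ to $p'_k$, and from $p'_k$ to $p'_{k+1}$. The remaining claims follow by integration. □

The numbers $1-p_i=\sum_{j\ne i}p_j$ also agree within a factor of $2$.

Let $\mathcal F_k$ be generated by the rates, the offsets, the probes of earlier stages, $\zeta_0,\dots,\zeta_k$, and the probes before $k$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-2}]$ and $P_k=p_{k-2}$. The event $\{k<\kappa\}$ and the variables $P_k$, $p'_{k-2}$ and $y_{k-3}$ are $\mathcal F_{k-2}$-measurable. The times $a_{k-1}$ and $a_k$ are independent of $\mathcal F_{k-2}$.

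For $1\le k<\kappa$ and an $\mathcal F_{k-2}$-measurable number $m$, put

$$F_k(m)=\sum_iP_{k,i}(1-P_{k,i})\int_{k-1}^{k+1}(\tilde x_i(t)-m)^2dt,$$

$$\hat F_k(m)=\sum_{l=k-1}^{k}\mathbb E_k\big[(1-p_{l,I_l})(y_l-m)^2\big].$$

Average over the reading using (2), then over $I_l$ using Lemma 2, and then over the uniform time $a_l$. This gives

$$F_k(m)\le C(\hat F_k(m)+1/B),\qquad \hat F_k(m)\le C(F_k(m)+1/B).\tag{5}$$

### B. Regret over a stage

In this subsection we condition on the rates, the offsets and the probes of earlier stages.

**Lemma 3** (Gain of a Duel). In a duel starting at $t$ with distribution $Q$, the ideal robot sees in expectation at least

$$B\langle Q,x(t)\rangle+\tfrac B4\mathrm{Var}_Q(x(t))-\tfrac12$$

events.

*Proof.* Measure real time $r\in[0,B]$ from the start of the slot. Given $I=i$, let $N$ count the events at $i$. The timer is still running at $r$ when its initial value exceeds

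$$\sup_{r'\le r}\big(r'-\tfrac12N(0,r']\big)=r-\tfrac12N(0,r]+V_r,\qquad V_r=\sup_{0\le a\le r}\big(\tfrac12N(r-a,r]-a\big).$$

The process $\exp(N(r-a,r]-2a)$ is a supermartingale in $a$. Hence $\mathbb P(V_r\ge v)\le e^{-2v}$ and $\mathbb EV_r\le1/2$. The probability that the timer is running is therefore

$$h_i(r)=1-\frac rB+\frac1{2B}\int_0^r\lambda_i-\epsilon_i(r),\qquad 0\le\epsilon_i(r)\le\frac1{2B}.$$

With $\bar\lambda=\sum_iQ_i\lambda_i$, the expected count is

$$\int_0^B\bar\lambda+\int_0^B\sum_iQ_ih_i(\lambda_i-\bar\lambda).$$

Terms of $h_i$ that do not depend on $i$ contribute nothing. So we may replace $h_i(r)$ by $\frac1{2B}\int_0^r(\lambda_i-\bar\lambda)-\epsilon_i(r)$. The second integral is then at least

$$\frac1{4B}\sum_iQ_i\Big(\int_0^B(\lambda_i-\bar\lambda)\Big)^2-\frac12 .\qquad\square$$

For $t\in\mathbb R$, put $P(t)=P_{\min(\lfloor t\rfloor,\kappa)}$, and define

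$$G=\int_0^\kappa\mathrm{Var}_{P(t)}(x(t))\,dt .$$

Let $W(t)$ interpolate linearly from $p'_{k-3}$ to $p'_{k-2}$ on each $[k,k+1]$. On that interval it is $\mathcal F_{k-2}$-measurable.

**Lemma 4** (Events Collected). The expected number of events seen in the stage, minus the expected number of trips, is at least

$$\tau\,\mathbb E\int_0^\kappa\langle W,x\rangle\,dt+\frac B{32}\mathbb EG-CR_s .$$

*Proof.* The expected number of pieces and duels is $O(K+1)$. Each causes $O(1)$ trips and separates the real robot from the ideal one for time $O(D)$. Apply Lemma 3, sum over the slots starting in $[0,\kappa)$, and average over $\omega$. This gives the lower bound

$$\tau\,\mathbb E\int_0^\kappa\Big[\langle Q_t,x(t)\rangle+\frac b4\mathrm{Var}_{Q_t}(x(t))\Big]dt-C\delta(K+1).$$

Fix $t\in[k,k+1)$ with $1\le k<\kappa$, and let $V=\mathrm{Var}_{P_k}(x(t))$. Given $\mathcal F_{k-2}$, the point $t$ lies in a probe interval with probability exactly $8b$. Since $(1-8b)q_k\ge P_k/4$, we get $\mathbb E_k\mathrm{Var}_{Q_t}(x(t))\ge V/4$. Also,

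$$\mathbb E_kQ_t=p'_{k-2}+\sum_{l=k-1}^k\mathbb E_k\big[\mathbf 1\{a_l\le t<a_l+8b\}(p_l-p_{k-2})\big].$$

By (3), (4) and $\eta\le b$,

$$|\langle\mathbb E_kQ_t-W(t),x(t)\rangle|\le C\eta\sqrt V\sum_{l=k-3}^{k-1}\mathbb E_k\sqrt{\psi_l}\le\frac b{32}V+C\eta\sum_{l=k-3}^{k-1}\mathbb E_k\psi_l .$$

Integrate over $t$, allow $O(\tau)$ for the first epoch, and apply Lemma 1. □

Let $i^*$ be a best station over $[0,T]$, and put $p^*=(1-1/T)\mathbf e_{i^*}+\mathbf 1/(nT)$.

**Lemma 5** (Learning through Offsets). We have $\tau\,\mathbb E\int_0^\kappa\langle p^*-W,x\rangle\,dt\le CR_s$.

*Proof.* Put $Z'_k=Z_k-y_{k-1}u$. The definition and convexity of $\Phi$ give

$$\langle p^*,Z'_\kappa\rangle-\frac{n\log T}\eta\le\Phi(Z'_\kappa)-\Phi(0)\le\sum_{k<\kappa}\big\langle p'_{k+1},\Delta_k-(y_k-y_{k-1})u\big\rangle .$$

Replace $p'_{k+1}$ by $W(a_k)$ where it multiplies $\Delta_k$, and by $p'_k$ where it multiplies $u$. By Lemma 2, the error at index $k$ is at most $C\eta\sum_{l=k-3}^k\psi_l$. With $w=p^*-W$, we obtain

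$$\sum_{k<\kappa}\langle w(a_k),\Delta_k\rangle-\sum_{k<\kappa}\langle p^*-p'_k,u\rangle(y_k-y_{k-1})\le\frac{n\log T}\eta+C\eta(A+30).\tag{6}$$

The coordinates of $w$ sum to zero, so the baseline $z_k$ cancels when we average over $I_k$. By (2) and the uniformity of $a_k$, the first sum in (6) has expectation $\mathbb E\int_0^\kappa\langle w,\tilde x\rangle+O(K/\tau)$.

Let $\beta_i(t)=\int_t^{t+u_i}x_i$, so that $\dot\beta=\tilde x-x$. Integration by parts gives

$$\int_0^\kappa\langle w,\tilde x\rangle=\int_0^\kappa\langle w,x\rangle+\sum_{k<\kappa}\int_k^{k+1}\langle p'_{k-2}-p'_{k-3},\beta(t)\rangle\,dt+O(1).$$

By summation by parts and a shift of the index by three, the second sum in (6) equals

$$\sum_{k<\kappa}\langle p'_{k-2}-p'_{k-3},\,y_{k-3}u\rangle+O(1).$$

The two corrections nearly cancel. Indeed, $\beta_i(t)-y_{k-3}u_i=\int_t^{t+u_i}(x_i-y_{k-3})$ and $u_i\le2b$. By (3), (4) and Cauchy–Schwarz, for $2\le k<\kappa$,

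$$\int_k^{k+1}\big|\langle p'_{k-2}-p'_{k-3},\beta(t)-y_{k-3}u\rangle\big|\,dt\le C\eta\big(\psi_{k-3}+b^2F_k(y_{k-3})\big).\tag{7}$$

For $k<2$ the left side vanishes.

To bound $F_k(y_{k-3})$, use (5) and, for $l\in\{k-1,k\}$,

$$(y_l-y_{k-3})^2\le3\sum_{j=k-2}^l(y_j-y_{j-1})^2 .$$

In the terms with $j<l$, average the factor $1-p_{l,I_l}$ over $I_l$. By (3) and Lemma 2, the result is at most $4(1-p_{j,I_j})$. Hence

$$b^2F_k(y_{k-3})\le C\,\mathbb E_k[\psi_{k-2}+\psi_{k-1}+\psi_k]+C/B .$$

Combining this with (6) and (7) yields

$$\mathbb E\int_0^\kappa\langle w,x\rangle\le\frac{n\log T}\eta+C\Big(\eta A+\frac{\eta K}B+\frac K\tau+1\Big).$$

Multiply by $\tau$ and apply Lemma 1(c). □

The integral of $\lambda_{i^*}$ over the whole stage, taking the last stage to end at $T$, is at most $\tau\int_0^\kappa\langle p^*,x\rangle+O(\tau+1)$. Let $s^*$ be the last stage, and let $G_s$ be the value of $G$ in stage $s$. Summing Lemmas 4 and 5 over the stages gives, for every $\lambda$,

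$$\mathrm{Reg}(\lambda)+\mathbb E[\text{trips}\mid\lambda]\le\mathbb E[\Xi\mid\lambda],\qquad \Xi=C_1R_{s^*}-\frac1{32}\sum_{s\le s^*}B_sG_s,\tag{8}$$

where $C_1\ge1$ is an absolute constant.

### C. Gain in a stage that overflows

Let $O_s$ be the event that stage $s$ is reached and overflows. In that stage, put $\chi(t)=e^{-\mathrm{dist}(t,[0,\kappa])}$ and

$$\|f\|_{(i)}^2=\int_{\mathbb R}\chi\,P_i(1-P_i)f^2\,dt ,$$

where $P_i$ denotes the $i$th coordinate of $P(t)$. By Lemma 2,

$$\|f(\cdot+h)\|_{(i)}\le C\|f\|_{(i)}\qquad(|h|\le4).\tag{9}$$

We measure how much station $i$ fluctuates, and how much it differs from the others, by

$$S_i=\sup_{|h|\le3}\frac{b^2}{(b+|h|)^2}\|\tilde x_i(\cdot+h)-\tilde x_i\|_{(i)}^2,\qquad \Gamma_i=\sum_{j\ne i}\int_{\mathbb R}\chi\,P_iP_j(x_i-x_j)^2\,dt .$$

Put $S=\sum_iS_i$. Since variances are at most $1/4$,

$$\sum_i\Gamma_i=2\int_{\mathbb R}\chi\,\mathrm{Var}_{P}(x)\,dt\le2G+1.\tag{10}$$

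**Lemma 6** (Overflow Requires Fluctuation). There are absolute constants $\rho_0,c_1>0$ such that, if $\rho_s\ge\rho_0$,

$$\mathbb P(O_s,\;S+G<c_1A)\le T^{-2}.$$

*Proof.* Let $m(t)=\langle P(t),x(t)\rangle$ and

$$H_{k,i}(h)=P_{k,i}(1-P_{k,i})\int_k^{k+1}(x_i(t+h)-m(t))^2dt .$$

Fix $1\le k<\kappa$. In the first term of $\psi_k$, use

$$(y_k-z_k)^2\le2(y_k-m(a_k))^2+2(z_k-m(a_k))^2 .$$

For the part involving $z_k$, averaging $1-p_{k,I_k}$ over $I_k$ gives at most $2(1-p_{k,J_k})$. By (2) and Lemma 2, the first term of $\psi_k$ has conditional mean at most

$$C\sum_i\big[H_{k,i}(u_i)+H_{k,i}(u_i+4b)\big]+C/B .$$

In the second term, compare $y_k$ and $y_{k-1}$ with $m(t)$ for a fixed $t\in[k,k+1)$. The same averaging and (5) bound its conditional mean by $Cb^2F_k(m(t))+C/B$. After averaging over $t$, this is at most

$$Cb^2\sum_i\int_{-3}^3H_{k,i}(h)\,dh+C/B .$$

For $|h|\le3$, (9) gives

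$$\sum_{k<\kappa}H_{k,i}(h)\le C\frac{(b+|h|)^2}{b^2}S_i+2\int_0^\kappa P_i(x_i-m)^2dt .$$

Summing over $i$, and using $K/B\le A/\rho$, we obtain

$$\sum_{k<\kappa}\mathbb E_k\psi_k\le C(S+G+A/\rho+1).\tag{11}$$

Now $X_k=\psi_k\mathbf 1\{k<\kappa\}/10$ lies in $[0,1]$ and is $\mathcal F_{k+1}$-measurable. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum(X_k-2\mathbb E_kX_k)$ is a supermartingale along each residue class modulo $3$. Except with probability $3e^{-A/60}$, therefore,

$$\sum_{k<\kappa}\psi_k\le2\sum_{k<\kappa}\mathbb E_k\psi_k+A/2 .$$

On $O_s$, the left side of (11) is then at least $A/4$. For large $\rho_0$, this implies $S+G\ge c_1A$. A large $\rho_0$ also forces $s\ge2$, so that $3e^{-A/60}\le T^{-2}$. □

The next lemma is deterministic. It says that few shifts of a fluctuating station bring it close to the other stations. Put $v=v_i^s/\tau\in[0,b/2]$, and for $v'\in[0,b/2]$ define

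$$\Gamma_i(v')=\sum_{j\ne i}\int_{\mathbb R}\chi\,P_iP_j\big(x_i(t+v-v')-x_j(t)\big)^2dt .$$

**Lemma 7** (Few Shifts Align). If $S_i>0$ and $\varepsilon>0$, then the set $E=\{v':\Gamma_i(v')\le\varepsilon S_i\}$ has measure at most $Cb\sqrt\varepsilon$.

*Proof.* Suppose that $E$ has measure $\alpha>0$. For $v',v''\in E$, the triangle inequality and $\sum_{j\ne i}P_j=1-P_i$ give

$$\|x_i(\cdot+v-v')-x_i(\cdot+v-v'')\|_{(i)}\le2\sqrt{\varepsilon S_i}.$$

By (9), whenever $h,h'\in[-3,3]$ and $h-h'\in E-E$,

$$\|\tilde x_i(\cdot+h)-\tilde x_i(\cdot+h')\|_{(i)}\le C\sqrt{\varepsilon S_i}.\tag{12}$$

Fix $|h|\le3$. By Steinhaus's theorem, the difference set of a set of positive measure contains a neighborhood of $0$. So there is a chain $0=h_0,\dots,h_M=h$ in $[-|h|,|h|]$ with steps in $E-E$. Take a shortest one.

The sets $h_0+E,\ h_2+E,\ h_4+E,\dots$ are disjoint, since an intersection would shorten the chain. They lie in an interval of length $2|h|+b/2$, so $M\le4(|h|+b)/\alpha$. Summing (12) along the chain and taking the supremum over $h$ gives $\sqrt{S_i}\le Cb\sqrt{\varepsilon S_i}/\alpha$. □

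**Lemma 8** (Overflow Pays). Suppose that the rates have slack $\Lambda$, that $B_s\le\Lambda$, and that $\rho_s\ge\rho_0$. There is an absolute constant $C_2$ such that, for all $\varepsilon\ge1/A_s$,

$$\mathbb P(O_s,\;G_s\le\varepsilon A_s)\le C_2\sqrt\varepsilon\,\mathbb P(O_s)+T^{-2}.$$

*Proof.* By enlarging $C_2$, we may assume $\varepsilon\le c_1/2$. Suppose that $O_s$ occurs, that $G\le\varepsilon A$, and that the exceptional event of Lemma 6 does not occur. Then $S\ge c_1A/2$, and (10) gives $\sum_i\Gamma_i\le\varepsilon'S$ with $\varepsilon'=6\varepsilon/c_1$. The stations with $\Gamma_i\le2\varepsilon'S_i$ therefore carry at least half of $S$. Hence

$$\mathbb P(O_s,\;G\le\varepsilon A)\le T^{-2}+2\sum_i\mathbb E\Psi_i,\qquad \Psi_i=\mathbf 1_{O_s}\frac{S_i}S\,\mathbf 1\{\Gamma_i\le2\varepsilon'S_i\},$$

where $0/0=0$.

Fix $i$, and draw an independent $v'\sim\mathrm{Unif}[0,b/2]$. Construct a second run of the algorithm as follows. Replace $v_i^s$ by $\tau v'$, replace $\lambda$ by $\theta^i_{\tau(v-v')}\lambda$, and translate the events of station $i$ together with its rate. Keep all other randomness.

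In every stage up to and including $s$, the reading windows of station $i$ move by exactly the same amount as its events. By induction, all probes in these stages are unchanged. So are $O_s$, the start of stage $s$, $\kappa$, $P(\cdot)$, every $\tilde x_j$ and every $S_j$. The quantity $\Gamma_i$ becomes $\Gamma_i(v')$.

Given $v$ and $v'$, the second run is an ordinary run with rates $\theta^i_{\tau(v-v')}\lambda$ and with $v_i^s=\tau v'$. We have $\tau|v-v'|\le B\le\Lambda$, and $v'$ has the same law as $v$. Apply (1), and then Lemma 7:

$$\mathbb E\Psi_i\le e\,\mathbb E\Big[\mathbf 1_{O_s}\frac{S_i}S\,\mathbf 1\{\Gamma_i(v')\le2\varepsilon'S_i\}\Big]\le C\sqrt\varepsilon\;\mathbb E\Big[\mathbf 1_{O_s}\frac{S_i}S\Big].$$

Summing over $i$ completes the proof. □

### D. Total Regret

Define

$$\mathcal B(\Lambda)=\sqrt{n\delta T\log T}+(n/\Lambda)^{1/3}(\delta T\log T)^{2/3}.$$

**Theorem 1** (Regret with Unknown Slack). The policy with $\bar s=\infty$ satisfies

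$$\mathrm{Reg}(\lambda)\le C(n\delta\log T)^{1/3}T^{2/3}\qquad\text{for every }\lambda .$$

For every $\Lambda\in(0,\infty]$ and every law with slack $\Lambda$, the same policy satisfies

$$\mathbb E\,\mathrm{Reg}(\lambda)\le C\,\mathcal B(\Lambda).$$

*Proof.* Lemma 1(a) gives $R_{s^*}\le R_0^{2/3}T^{1/3}$, so the first claim follows from (8).

For the second, put $\varepsilon_0=1/(4C_2^2)$ and $\bar\rho=\max(\rho_0,C_1/\varepsilon_0)$. We may assume $\log T\ge\bar\rho$, since otherwise $\Xi\le C_1T\le C$.

Let $s_1$ be the first index with $\rho_s\ge\bar\rho$ and $B_s\le\Lambda$. Both conditions persist at later indices. We have

$$\rho_s=\min(4^s/32,\log T),\qquad B_s\le80\cdot8^{-s}\,\delta T\log T/R_0,$$

and so $R_{s_1}\le C\mathcal B(\Lambda)$. Since $R_{s+1}-R_s=R_s$,

$$\Xi\le C_1R_{s_1}+\sum_{s\ge s_1}\mathbf 1_{O_s}\big(C_1R_s-B_sG_s/32\big).$$

Only the $O(\log T)$ indices with $8^sR_0\le T$ contribute. For these, Lemma 8 and $B_sA_s=80\rho_sR_s$ give

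$$\mathbb E[\mathbf 1_{O_s}B_sG_s]\ge80\,\varepsilon_0\rho_sR_s\big(\tfrac12\mathbb P(O_s)-T^{-2}\big).$$

As $\varepsilon_0\rho_s\ge C_1$ and $\rho_sR_s\le T$, each summand has expectation at most $C/T$. The claim follows from (8). □

Weak regret can be negative, so Theorem 1 might allow large losses at some lags to be offset by large gains at others. When $\Lambda$ is known, this can be ruled out.

**Theorem 2** (Regret at Most Lags). There is a choice of $\bar s$, depending only on $n,D,T$ and $\Lambda$, for which the first bound of Theorem 1 holds and every law with slack $\Lambda$ satisfies

$$\mathbb E\max\{\mathrm{Reg}(\lambda),0\}\le C\,\mathcal B(\Lambda)\log T .$$

In particular, for $\gamma\in(0,1)$, we have $\mathrm{Reg}(\lambda)\le C\mathcal B(\Lambda)\log T/\gamma$ with probability at least $1-\gamma$ over the rates.

*Proof.* The worst-case argument is unchanged. Again assume $\log T\ge\bar\rho$, and take $\bar s=s_1$ from the previous proof. Then $\rho_s\ge4^{s-s_1}\bar\rho$ and $B_s\le\Lambda$ for $s\ge s_1$.

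If $s^*\le s_1$, then $\Xi\le C_1R_{s_1}$. If $s^*=s+1>s_1$, then $\Xi\le2C_1R_s-B_sG_s/32$, which is positive only if $G_s\le(C_1/\rho_s)A_s$. By Lemma 8, this occurs together with $O_s$ with probability at most $C2^{s_1-s}+T^{-2}$.

Each of the $O(\log T)$ possible indices thus contributes at most $CR_{s_1}$ to $\mathbb E\max(\Xi,0)$. Apply (8) and Jensen's inequality, and then Markov's inequality. □

## VI. Results

We now transfer the bounds to the standard bandit model and determine how far they could be improved.

### A. Bandits with Switching Costs

In each of $T$ rounds, a player chooses an arm $i$, receives and observes $r_i(t)\in[0,1]$, and pays $1$ for a change of arm. The table $(r_i(t))_{t\in\mathbb Z}$ is drawn in advance. Regret includes the payments and is measured against the best arm in hindsight.

**Corollary 1** (Switching Costs). Suppose that the table satisfies (1) for integer shifts $|h|\le\Lambda$, where $\Lambda\in\{1,2,\dots,\infty\}$. Then the bounds of Theorems 1 and 2 are attainable with $\delta=3$. In particular, independent stationary arms with unknown laws admit expected regret $O(\sqrt{nT\log T})$.

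*Proof.* The player draws independent $\phi_i\sim\mathrm{Unif}[0,1)$ and sets $\lambda_i(t)=r_i(\lceil t+\phi_i\rceil)$. For $|h|\le\Lambda$, the number $\phi_i+h$ has a uniform fractional part and an integer part of size at most $\Lambda$. So $\lambda$ has slack $\Lambda$.

The player simulates the robot over horizon $T-1$, with all trips of length $2$. When the robot is at $i$ at time $t$, the player uses arm $i$ in round $\lceil t+\phi_i\rceil$ and generates Poisson events from the observed reward. In all other rounds it keeps its previous arm. The trip length ensures that different stays use different rounds, in increasing order.

The player's expected reward is at least the robot's expected count, and it switches at most once per trip. The two benchmarks differ by at most $1$. Since (8) already charges for trips, both proofs apply. □

### B. Lower Bounds

**Theorem 3** (Lower Bounds). Suppose that every trip takes time $D>0$, and fix any policy, which may know $\Lambda$.

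(a) If $T\ge Cn\delta$, some independent stationary rates give $\mathbb E\,\mathrm{Reg}\ge c\sqrt{n\delta T}$, where $C,c>0$ are absolute. For every finite $\Lambda$, the same bound holds for some profiles with Laplace lags of scale $\Lambda$.

(b) Fix $n$ and $D$. For all sufficiently large $T$ and all $1\le\Lambda\le\sqrt T$, some profiles with Laplace lags of scale $\Lambda$ give

$$\mathbb E\,\mathrm{Reg}\ge c_{n,D}\,(T/\Lambda)^{2/3}\log^{-5/3}T,$$

where $c_{n,D}>0$ depends only on $n$ and $D$.

*Proof.* We use a standard consequence of the likelihood formula for point processes [15, Ch. VI]. If the observed events have predictable intensities $\mu$ and $\mu'$ under two laws, both in $[1/2,1]$, then the relative entropy is at most $2\,\mathbb E\int(\mu-\mu')^2dt$.

(a) We adapt the testing argument of [16]. Under $\mathbb P_0$, all stations have level $1/2$. Under $\mathbb P_i$, station $i$ has level $1/2+\epsilon$ instead.

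- If $D\le1$, let each rate equal its level. Put $\ell=1$, and let $M_i$ be the time spent at $i$.
- If $D>1$, put $\ell=D/2$. Cut each station's time axis into cells of length $\ell$, with independent uniform phases. On each cell, the rate is an independent Bernoulli variable whose mean is the level. Let $M_i$ be the number of cells of station $i$ that the robot meets.

A stay of length $t$ meets at most $t/\ell+2$ cells, and in the second case consecutive stays are separated by $2\ell$. So in both cases $\sum_iM_i\le N:=T/\ell+2$.

Set $\epsilon=\frac16\sqrt{n/N}$, and choose $i$ with $\mathbb E_0M_i\le N/n$. In the second case, add the phases and the rates of the cells met to the observation record. The relative entropy of the record under $\mathbb P_0$ with respect to $\mathbb P_i$ is at most $4\epsilon^2\mathbb E_0M_i\le1/9$. Pinsker's inequality gives $\mathbb E_iM_i\le3N/4$.

A cell is entered before its rate is seen. The expected count under $\mathbb P_i$ is therefore at most $\ell(N/2+3\epsilon N/4)$. The expected benchmark is at least $T(1/2+\epsilon)$. The regret is at least $\ell(\sqrt{nN}/24-2)$, which proves the first claim because $\ell\ge\delta/4$.

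Independent lags do not change the law of these rates. Averaging over the unlagged rates gives the second claim.

(b) We use the following result [3, Fig. 1 and Theorem 2]. For $N\ge\max(n,6)$, put $\epsilon=n^{1/3}N^{-1/3}/(9\log_2N)$. There are random losses $L_k(i)\in[0,1]$ and a random arm $j$ such that $0\le L_k(i)-L_k(j)\le\epsilon$ for all $k\le N$ and all $i$, and every bandit player $(X_k)$ satisfies

$$\mathbb E\Big[\sum_{k\le N}\big(L_k(X_k)-L_k(j)\big)+\#\{k<N:X_{k+1}\ne X_k\}\Big]\ge0.09\,\epsilon N-1.\tag{13}$$

Take $N=\lfloor T/\ell\rfloor$ consecutive cells of length $\ell=D+4\Lambda\log T$. Let $f_i=1/2$, except for a *pulse* of length $D$ and extra height $(1-L_k(i))/4$ in the middle of cell $k$. With probability at least $1-n/T^2$, every lagged pulse stays in its own cell. Condition on such lags. The other lags contribute at least $-n/T$ to the expected regret.

Let $X_k$ be the robot's station or destination at the start of cell $k$. Let $M$ count the trips begun during the $N$ cells, and put

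$$Y=\sum_k\big(L_k(X_k)-L_k(j)\big)+M .$$

Every trip except possibly the last forfeits $D/2$ baseline events. Each trip gives access to at most one pulse beyond those of the $X_k$, and that pulse is worth at most $D/4$. Hence the expected regret is at least $\frac D4(\mathbb EY-2)$.

Modify the robot to stay put after $m=\lceil\epsilon N\rceil$ trips, and call the resulting score $Y'$. Then $Y'\le2m$ and $Y\ge Y'/2$.

Consider a surrogate experiment in which all pulses in cell $k$ have the height of the pulse at $X_k$. A bandit player can simulate it, so (13) gives $\mathbb E_{\rm sur}Y'\ge0.09\,\epsilon N-1$. Given the losses, the intensities in the two experiments differ by at most $\epsilon/4$, for a total observed time of at most $mD$. Their relative entropy is thus at most

$$\epsilon^2mD/8=O(nD/\log^3N),$$

which tends to zero. Pinsker's inequality gives $\mathbb EY'\ge\epsilon N/20$ for large $T$. Substituting for $\epsilon$ and $N$, and fixing the losses by averaging, proves (b). □

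## VII. Conclusion

For fixed $n$ and a fixed positive travel time, and for $1\le\Lambda\le\sqrt T$, the minimax weak regret under Laplace lags lies, up to logarithms, between

$$\sqrt T+\frac{T^{2/3}}{\Lambda^{2/3}}\qquad\text{and}\qquad\sqrt T+\frac{T^{2/3}}{\Lambda^{1/3}} .$$

When $\Lambda\ge\sqrt{\delta T\log T/n}$, $T\ge Cn\delta$ and all trips take time $D$, it is $\sqrt{n\delta T}$ up to a factor $O(\sqrt{\log T})$. Lags that are a vanishing fraction of the mission thus restore square-root regret, with no restriction on how the bounded profiles vary or on how they relate to each other.

We have not determined the exact dependence on $\Lambda$. The threshold for square-root regret lies between $T^{1/4}$ and $T^{1/2}$, up to logarithms. Our bounds also use only the longest travel time, and it is open whether the factor $n\delta$ can be replaced by $n$ plus the length of a shortest tour of the stations.
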